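# A Short Proof of the Linear Convergence of a Derivative-Free Descent Method for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lu proved that the derivative-free descent method of Hu, Huang and Chen converges globally at a linear rate for a strongly monotone complementarity problem whose mapping and Jacobian are Lipschitz continuous near the initial level set. In this paper, we give a short, self-contained proof for the merit function parameters $p\ge2$ and $0<\theta\le1$. The properties of the merit function come from the triangle inequality and homogeneity, and the descent estimate comes from applying monotonicity to the trial step itself. The proof needs no case analysis, no error bound and no boundedness of level sets. The mapping is still assumed to be strongly monotone and Lipschitz continuous near the level set, but it need not be differentiable. We also show by an example that the theorem fails at $\theta=0$, a value which appears in its printed statement but is excluded by the algorithm.

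**Key words:** Complementarity problem, NCP-function, derivative-free method, strong monotonicity, linear convergence.

**AMS subject classifications:** 90C33, 65K10

**Running Title:** A Short Proof of Linear Convergence

## 1 Introduction

Given a continuous mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x\in\Re^n$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

Its theory and applications are treated by Facchinei and Pang [2]. One way to solve it is to minimize a nonnegative function whose zeros are exactly the solutions. Such a *merit function* is usually built from a function of two variables.

**Definition 1.1** *An NCP-function is a function $\phi:\Re^2\to\Re$ that vanishes exactly where $\min\{a,b\}=0$.*

For $p>1$ and $\theta\in(0,1]$, Hu, Huang and Chen [6] introduced the NCP-function

$$\phi_{\theta p}(a,b)=N(a,b)-a-b,\qquad N(a,b):=\sqrt[p]{\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p},\tag{1.1}$$

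and the merit function

$$\Psi_{\theta p}(x)=\sum_{i=1}^n\psi_{\theta p}(x_i,F_i(x)),\qquad \psi_{\theta p}:=\tfrac12\phi_{\theta p}^2.\tag{1.2}$$

The choice $\theta=1$, $p=2$ gives the Fischer-Burmeister function.

For monotone problems, such merit functions can be decreased without evaluating the Jacobian of $F$. Geiger and Kanzow [4] did this with the Fischer-Burmeister function, and Fischer [3] proved global convergence for locally Lipschitz mappings. Linear rates under strong monotonicity were obtained, for other merit functions, by Mangasarian and Solodov [8], Yamada, Yamashita and Fukushima [10], and Chen, Gao and Pan [1]. The line search used below, which changes the direction together with the steplength, goes back to [10]. Li, Meng and Yang [7] obtained a linear rate for nonsmooth $F$ with a different method, based on the D-gap function, by means of subdifferential calculus and the Kurdyka-Łojasiewicz inequality.

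For the method of [6], the global linear rate is due to Gu and Lu [5, Theorem 3.1], and theirs is the only proof known to us. It establishes two scalar inequalities by case analysis, derives the Lipschitz continuity of $\nabla\Psi_{\theta p}$ from that of $\nabla F$, and tunes parameters to control a quadratic form. It also imports an error bound and several results of [6].

In this paper, we keep the usual plan of [5, 10], which is to bound the number of backtracking steps uniformly, and carry it out with three observations.

- The function $N$ is a norm. All the first-order inequalities that we need are instances of its triangle inequality.
- It suffices to expand the two-variable function $\psi_{\theta p}$ and to keep the increment of $F$ exact. Monotonicity along the trial direction $d$ then gives a negative multiple of $\|d\|^2$, which absorbs the remainder. Neither $\nabla F$ nor $\nabla\Psi_{\theta p}$ appears.
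- Each step is bounded by a multiple of $\sqrt{\Psi_{\theta p}}$. The standard device of summing the steps therefore replaces the error bound.

Section 2 states the algorithm. Section 3 contains the whole proof, which uses no result from the references. Section 4 gives two examples concerning the wording of the theorem in [5], and Section 5 contains final remarks.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and abbreviate $\phi_{\theta p},\psi_{\theta p},\Psi_{\theta p}$ to $\phi,\psi,\Psi$. Subscripts $a$ and $b$ denote partial derivatives. Minima of vectors and inequalities between vectors are componentwise.

## 2 Preliminaries

This section fixes the terminology and recalls the method.

**Definition 2.1** *The mapping $F$ is*

*(i) strongly monotone with modulus $\lambda>0$ if $\langle x-y,F(x)-F(y)\rangle\ge\lambda\|x-y\|^2$ for all $x,y\in\Re^n$;*

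*(ii) Lipschitz continuous on a set $S$ with constant $L$ if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in S$.*

**Definition 2.2** *(i) Nonnegative numbers $\alpha_k$ converge to zero Q-linearly if $\alpha_{k+1}\le q\alpha_k$ for some $q\in(0,1)$ and all $k$.*

*(ii) Points $x^k$ converge to $x^*$ R-linearly if $\|x^k-x^*\|\le Cq^k$ for some $C>0$, some $q\in(0,1)$ and all $k$.*

These are the properties established in [5]; see also Example 4.2. For $x\in\Re^n$ and $s\in(0,1]$, define

$$u(x):=\big(\psi_a(x_i,F_i(x))\big)_{i=1}^n,\qquad v(x):=\big(\psi_b(x_i,F_i(x))\big)_{i=1}^n,\qquad d(x,s):=-v(x)-s\,u(x).$$

**Algorithm 2.1** *([6])*

**Step 0** *Fix $p>1$, $\theta\in(0,1]$, $\sigma\in(0,1)$, $0<\gamma<\eta<1$ and $x^0\in\Re^n$. Put $k:=0$.*

**Step 1** *Stop if $\Psi(x^k)=0$.*

**Step 2** *Find the least integer $t=t_k\ge0$ for which*

$$\Psi\big(x^k+\gamma^td(x^k,\eta^t)\big)\le(1-\sigma\gamma^{2t})\Psi(x^k).\tag{2.1}$$

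**Step 3** *Put $x^{k+1}:=x^k+\gamma^{t_k}d(x^k,\eta^{t_k})$, increase $k$ by one and return to Step 1.*

If the algorithm stops, we continue the sequence as a constant. A positive tolerance in Step 1 would only truncate it. For $D>0$, let

$$\mathcal L:=\{x\mid\Psi(x)\le\Psi(x^0)\},\qquad \mathcal B_D:=\mathcal L+\{h\mid\|h\|\le D\}.$$

## 3 The Rate of Convergence

Throughout this section, $p\ge2$, $\theta\in(0,1]$, and

$$c:=2-(2\theta)^{1/p}>0.$$

Firstly, we prove the facts about $\phi$ and $\psi$ that are needed. The statements are known [5, 6]. For the Fischer-Burmeister function, estimates of type (i) go back to Tseng [9], and the sign condition in (ii) to [4].

**Lemma 3.1** *For all $(a,b)\in\Re^2$,*

*(i) $c|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|$, so that $\phi$ is an NCP-function;*

*(ii) $\psi_a\psi_b\ge0$ and $c|\phi|\le|\psi_a+\psi_b|\le4|\phi|$ at $(a,b)$.*

*Moreover,*

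*(iii) there is a constant $M=M(\theta,p)$ such that $\psi(z+w)\le\psi(z)+\langle\nabla\psi(z),w\rangle+\frac M2\|w\|^2$ for all $z,w\in\Re^2$.*

**Proof:** The function $N$ is the $\ell_p$-norm on $\Re^3$ composed with an injective linear map, so it is a norm. It is $C^2$ away from the origin because $p\ge2$, and

$$N(1,0)=N(0,1)=1,\qquad N(1,1)=2-c.$$

(i) Let $m=\min\{a,b\}$. The point $(a-m,b-m)$ lies on a nonnegative half-axis, so $N(a-m,b-m)=a+b-2m$. The claim follows from

$$|\phi(a,b)+2m|=|N(a,b)-N(a-m,b-m)|\le(2-c)|m|.$$

(ii) For $z\ne0$, the triangle inequality gives $|\langle\nabla N(z),w\rangle|\le N(w)$. Taking $w=(1,0),(0,1),(1,1)$, we get

$$\phi_a,\phi_b\in[-2,0],\qquad \phi_a+\phi_b\le-c.$$

Since $\nabla\psi=\phi\nabla\phi$, the claim holds for $z\neq0$. As $\psi(z)=O(\|z\|^2)$, we have $\nabla\psi(0)=0$. Thus the claim holds at the origin too, and $\nabla\psi$ is continuous there.

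(iii) Away from the origin, $\nabla^2\psi$ is continuous and positively homogeneous of degree zero. Its operator norm is therefore at most its maximum $M$ on the unit circle. Taylor's formula gives the claim when the segment $[z,z+w]$ misses the origin, and continuity gives it in general. □

Write $u,v,d$ for $u(x),v(x),d(x,s)$. Summing (ii) over the coordinates gives the first two of the following relations, and the first implies the third because $0<s\le1$:

$$\langle u,v\rangle\ge0,\qquad 2c^2\Psi(x)\le\|u+v\|^2\le32\Psi(x),\qquad \|d\|\le\|u+v\|.\tag{3.1}$$

Secondly, we estimate the effect of one trial step.

**Proposition 3.1** *Let $F$ be strongly monotone with modulus $\lambda$. Let $x\in\Re^n$, $s\in(0,1]$, $\tau>0$ and $d=d(x,s)$. If*

$$\|F(x+\tau d)-F(x)\|\le L\tau\|d\|\quad\text{and}\quad(1+L^2)(s+M\tau)\le2\lambda,$$

*then $\Psi(x+\tau d)\le\big(1-\tfrac12c^2s\tau\big)\Psi(x)$.*

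**Proof:** Put $e:=(F(x+\tau d)-F(x))/\tau$, so that $\|e\|\le L\|d\|$ and $\langle d,e\rangle\ge\lambda\|d\|^2$. Apply Lemma 3.1(iii) with $z=(x_i,F_i(x))$ and $w=\tau(d_i,e_i)$, and sum over $i$. Substituting $d=-v-su$ in the first inner product and $v=-d-su$ in the second, we obtain

$$
\begin{aligned}
\frac{\Psi(x+\tau d)-\Psi(x)}{\tau}
&\le\langle u,d\rangle+\langle v,e\rangle+\frac{M\tau}2(1+L^2)\|d\|^2\\
&=-\langle u,v\rangle-s\|u\|^2-\langle d,e\rangle-s\langle u,e\rangle+\frac{M\tau}2(1+L^2)\|d\|^2\\
&\le-\frac s2\|u\|^2-\Big(\lambda-\frac{sL^2}2-\frac{M\tau}2(1+L^2)\Big)\|d\|^2\\
&\le-\frac s2\big(\|u\|^2+\|d\|^2\big).
\end{aligned}
$$

The third line uses $\langle u,v\rangle\ge0$ and $-\langle u,e\rangle\le\frac12(\|u\|^2+L^2\|d\|^2)$. Since $u+v=(1-s)u-d$, (3.1) gives

$$\|u\|^2+\|d\|^2\ge\tfrac12\|u+v\|^2\ge c^2\Psi(x),$$

and the result follows. □

Finally, we deduce the convergence theorem.

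**Theorem 3.1** *Let $p\ge2$, $\theta\in(0,1]$ and $x^0\in\Re^n$. Suppose that the continuous mapping $F$ is strongly monotone with modulus $\lambda$, and Lipschitz continuous with constant $L$ on $\mathcal B_D$ for some $D>0$. Then Algorithm 2.1 is well defined, $\{\Psi(x^k)\}$ converges to zero Q-linearly, and $\{x^k\}$ converges R-linearly to the unique solution of the NCP.*

**Proof:** Let $R:=\sqrt{32\Psi(x^0)}$. Since $\gamma<\eta<1$, we can fix an integer $K\ge0$ so large that

$$\gamma^KR\le D,\qquad(1+L^2)(\eta^K+M\gamma^K)\le2\lambda,\qquad2\sigma\gamma^K\le c^2\eta^K.\tag{3.2}$$

Let $x^k\in\mathcal L$. By (3.1) and the first condition, $x^k+\gamma^Kd(x^k,\eta^K)\in\mathcal B_D$. By the second, Proposition 3.1 applies with $s=\eta^K$ and $\tau=\gamma^K$. By the third, its conclusion implies (2.1) for $t=K$. Hence $t_k\le K$ and $x^{k+1}\in\mathcal L$. By induction, for all $k$,

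$$\Psi(x^{k+1})\le q\,\Psi(x^k),\qquad q:=1-\sigma\gamma^{2K}\in(0,1).$$

Now (3.1) gives $\|x^{k+1}-x^k\|\le\sqrt{32\Psi(x^k)}\le Rq^{k/2}$. Thus $\{x^k\}$ has a limit $x^*$, and

$$\|x^k-x^*\|\le\frac{R\,q^{k/2}}{1-\sqrt q}.$$

By continuity $\Psi(x^*)=0$, so $x^*$ solves the NCP by Lemma 3.1(i). Any solution $y$ satisfies $\lambda\|x^*-y\|^2\le-\langle x^*,F(y)\rangle-\langle y,F(x^*)\rangle\le0$, so $y=x^*$. □

**Remark 3.1** Gu and Lu assume that $F$ is continuously differentiable and strongly monotone, and that both $F$ and $\nabla F$ are Lipschitz continuous on $\mathcal B_D$, where $D$ is the supremum of the lengths of the search directions over $\mathcal L$. This $D$ is positive unless $x^0$ is already a solution, since (3.1) gives $\|d\|\ge s\|u+v\|\ge sc\sqrt{2\Psi(x)}$. Hence Theorem 3.1 contains [5, Theorem 3.1] for every $\theta$ admitted by the algorithm.

## 4 Two Examples

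Neither example is used in the proof. They show that the range of $\theta$ and the meaning of Q-linear convergence adopted above lose nothing that is true in the statement of [5].

Firstly, that statement prints the range $0\le\theta<1$, although the merit function and the algorithm are defined there for $0<\theta\le1$. At $\theta=0$ we have $\psi=2\min\{a,b\}^2$, and the direction is undefined whenever $x_i=F_i(x)\ne0$ for some $i$. The conclusion can fail even if no iterate is such a point.

**Example 4.1** Let $\theta=0$, $\sigma=\eta=\frac12$, $\gamma=\frac1{10}$ and $\tau_k=10^{-k-4}$. Define

$$J=\begin{pmatrix}1&3\\-3&1\end{pmatrix},\qquad w^0=(1,1)^T,\qquad w^{k+1}=w^k-4\tau_kJw^k.$$

Then

$$\|w^{k+1}\|^2=(1-8\tau_k+160\tau_k^2)\|w^k\|^2\le(1-\sigma\tau_k^2)\|w^k\|^2.\tag{4.1}$$

Hence $\sum_k\|w^{k+1}-w^k\|\le4\sqrt{20}\sum_k\tau_k<0.01$. So $w^k\in[0.99,1.01]^2$ for all $k$, and $w^k$ has a limit $\bar w$. Put

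$$\bar x=(-\bar w_1,0)^T,\qquad F(x)=J(x-\bar x)-\bar w,\qquad x^k=\bar x-4\sum_{j\ge k}\tau_jw^j.$$

The mapping $F$ is affine and strongly monotone with modulus $1$. We claim that the algorithm, started at $x^0$, generates $\{x^k\}$.

We have $F(x^k)=-w^k$ and

$$0<x_1^k-F_1(x^k)=-3x_2^k<14\tau_k.$$

Also $x_2^k>-5\tau_k>F_2(x^k)$. Thus $F(x^k)<x^k$, so $\Psi(x^k)=2\|w^k\|^2$ and $d(x^k,s)=4w^k$ for every $s$. The steplength $\tau_k$ leads to $x^{k+1}$, and it passes the test (2.1) by (4.1).

Every earlier trial has steplength $\tau\ge10\tau_k$. For $y=x^k+4\tau w^k$ and $m=-\min\{y,F(y)\}$, we have

$$m_1\ge-y_1\ge w_1^k-6\tau,\qquad m_2\ge-F_2(y)=w_2^k+4\tau(3w_1^k-w_2^k)\ge w_2^k+7\tau.$$

Therefore $\langle m,w^k\rangle>\|w^k\|^2$, so $\Psi(y)=2\|m\|^2>\Psi(x^k)$ and the trial is rejected. This proves the claim. Since $\Psi(x^k)=2\|w^k\|^2>3$ for all $k$, the iterates converge to a point that is not a solution.

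Secondly, [5, Definition 2.2] words Q-linear convergence as convergence of the successive ratios to a number in $(0,1)$, whereas the proof in [5] bounds those ratios from above, as ours does. Only the bound holds in general, because the method may converge faster than linearly.

**Example 4.2** Let $n=1$, $p=2$, $\theta=\frac12$ and $F(x)=\frac12(x+\arctan x)$. This $F$ satisfies all the hypotheses of [5]. For $a>0$ and $b/a\to1$, expanding $N=\sqrt{a^2-ab+b^2}$ gives

$$\psi_a+\psi_b=\tfrac12(a+b)+O\big((a-b)^2/a\big).$$

Since $F(x)=x-x^3/6+O(x^5)$, it follows that $x+d(x,1)=x^3/12+O(x^5)$ as $x\downarrow0$. For small $x^0>0$, every $t_k$ is therefore zero, and $\Psi(x^{k+1})/\Psi(x^k)\to0$.

## 5 Some Final Remarks

For $p\ge2$ and $0<\theta\le1$, we have derived the theorem of Gu and Lu from one lemma about a norm in the plane and one descent estimate. The triangle inequality replaces the case analyses of [5, Lemmas 3.1 and 3.3], and homogeneity replaces the imported [5, Lemma 3.5]. Four other ingredients of [5] are not needed at all: the error bound (Theorem 2.1 there), the boundedness of the level set (Lemma 3.4), the Lipschitz continuity of $\nabla\Psi$ (Lemma 3.6), and the discriminant argument prepared by Lemma 3.7.

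The Lipschitz hypothesis of Theorem 3.1 holds automatically when the strongly monotone mapping $F$ is locally Lipschitz, and in particular when it is continuously differentiable. Indeed, by Lemma 3.1(i), the vector $r=\min\{x,F(x)\}$ stays bounded as $x$ ranges over $\mathcal L$. Since $\langle x-r,F(x)-r\rangle=0$,

$$\lambda\|x-r\|^2\le\langle x-r,F(x)-F(r)\rangle=\langle x-r,r-F(r)\rangle.$$

Hence $\|x\|\le\|r\|+\|r-F(r)\|/\lambda$. So $\mathcal B_D$ is bounded, and $F$ is Lipschitz continuous on it. For these mappings, and the same range of $p$ and $\theta$, Algorithm 2.1 therefore converges linearly from every starting point.

## References

[1] J.-S. Chen, H.-T. Gao, S.H. Pan, An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer-Burmeister merit function, J. Comput. Appl. Math. 232 (2009): 455–471.

[2] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

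[3] A. Fischer, Solution of monotone complementarity problems with locally Lipschitzian functions, Math. Program. 76 (1997): 513–532.

[4] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996): 155–173.

[5] W.-Z. Gu, L.-Y. Lu, The linear convergence of a derivative-free descent method for nonlinear complementarity problems, manuscript dated October 9, 2013.

[6] S.L. Hu, Z.H. Huang, J.-S. Chen, Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems, J. Comput. Appl. Math. 230 (2009): 69–82.

[7] M.H. Li, K.W. Meng, X.Q. Yang, Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, arXiv:2212.02759, 2022.

[8] O.L. Mangasarian, M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Comput. Optim. Appl. 14 (1999): 5–16.

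[9] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, J. Optim. Theory Appl. 89 (1996): 17–37.

[10] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: G. Di Pillo, F. Giannessi (eds.), Nonlinear Optimization and Related Topics, Kluwer Academic, Dordrecht, 2000.
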